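\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\Me}{\mathrm{Me}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{The median of a jittered Poisson distribution:\\ optimal remainders and extension to other counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be the median of $N_\lambda+U$, where $N_\lambda$ is Poisson with mean $\lambda$ and $U$ is an independent uniform variable on $(0,1)$. Coeurjolly and Rousseau-Tr\'epanier showed that $M=\lambda+1/3+\mathcal H(\{\lambda\})/\lambda+o(1/\lambda)$ for an explicit function $\mathcal H$. We prove that, for every $\lambda>0$, the remainder lies strictly between $c_-/\lambda^2$ and $c_+/\lambda^2$, where $c_-=-0.00765\ldots$ and $c_+=0.00500\ldots$ are best possible. We then approximate $M$ to every order with explicit errors, down to $6\sqrt\lambda\,e^{-2\pi\lambda}$. Finally, we find the analogue of $\mathcal H$ for a general class of count distributions. For sums of independent Bernoulli variables the error is uniform in all parameters, and we determine the largest possible size of the new term.
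\end{abstract}

\section{Introduction and position of the problem}

The sample median is a cheap and robust way to estimate the mean of count data. Its usual asymptotic theory needs a density, which jittering supplies: an independent uniform variable is added to each count. The estimator then converges to the median of the jittered law, so one needs to locate this median accurately.

We write $F_Y$ for the distribution function of $Y$ and $\Me_Y=\inf\{t:F_Y(t)\ge1/2\}$ for its median. The fractional part of $t$ is $\{t\}$ and its positive part is $t_+$. Throughout, $N_\lambda$ is Poisson with mean $\lambda$, $U$ is uniform on $(0,1)$ and independent of all other variables, and $Z_\lambda=N_\lambda+U$.

Without jittering, Choi \cite{choi} proved that for all $\lambda>0$
\begin{equation}\label{eq:choi}
-\log2\le\Me_{N_\lambda}-\lambda<1/3 .
\end{equation}
With jittering, the main theorem of Coeurjolly and Rousseau-Tr\'epanier \cite{CT} states that, as $\lambda\to\infty$,
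\begin{equation}\label{eq:CT}
\Me_{Z_\lambda}=\lambda+\frac13+\frac{\mathcal H(\{\lambda\})}{\lambda}+o\Big(\frac1\lambda\Big).
\end{equation}
Here $\mathcal H(x)=H_1(x)$ on $[0,2/3]$ and $\mathcal H(x)=H_1(x-1)$ on $[2/3,1]$, with $H_1(x)=x^2(x-1)/3+4/135$. The constant term was later found for the negative binomial law by Ouimet \cite{O}, and for the Skellam law by Denakpo and Ouimet \cite{DO} when the two Poisson means are comparable. Both papers expand the distribution function with error $O(\sigma^{-3})$, where $\sigma^2$ is the variance. This precision does not determine the analogue of $\mathcal H$.

More is known at integers $n$, where $\Me_{Z_n}-n$ is Ramanujan's sequence $\theta_n$. Flajolet, Grabner, Kirschenhofer and Prodinger \cite{FGKP} proved that $\theta_n=\frac13+\frac{4}{135(n+k_n)}$ with $\frac2{21}\le k_n\le\frac8{45}$. Nemes \cite{N} gave error bounds and exponentially improved expansions for the corresponding incomplete gamma function $\Gamma(z,z)$. O'Sullivan \cite[Theorem 4.2]{OS} expanded a shifted version $\theta_n(v)$ to all orders for fixed $v$, with unspecified constants. The polynomials $H_k(x)$, $k\ge1$, used below are his coefficients $\rho_k(-x)$, so they are not new.

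We improve \eqref{eq:CT} in three ways. Theorem \ref{thm:1} replaces it with a two-sided inequality of order $\lambda^{-2}$, valid for all real $\lambda>0$ and with optimal constants. Theorem \ref{thm:2} reaches every order with explicit errors and identifies the best exponential rate of the expansion. Theorem \ref{thm:3} extends \eqref{eq:CT}, including its oscillating term and with error $O(\sigma^{-4})$, to a class containing the laws treated in \cite{CT,O,DO}.

Section \ref{sec:result} states these results and gives the main arguments. Section \ref{sec:num} illustrates them. The technical lemmas are proved in the Appendix.

\section{Main results}\label{sec:result}

Define polynomials $H_k$ by $H_0(x)=x-2/3$ and, for all $k\ge0$,
\begin{equation}\label{eq:Hk}
H_{k+1}'(x)=(k+x)H_k(x),\qquad\int_0^1(k+x)H_k(x)\,\dd x=0 .
\end{equation}
The second condition holds for $k=0$ and fixes the constants of integration for $k\ge1$. It implies $H_k(0)=H_k(1)$ for $k\ge1$. We recover $H_1$ above, and
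\[
H_2(x)=\frac{x^5}{15}-\frac{x^3}{9}+\frac{2x^2}{135}+\frac{4x}{135}-\frac8{2835}.
\]
The zeros of $H_1$ are $x_-=-0.26507\ldots$, $x_+=0.37804\ldots$ and $0.887\ldots$ Put
\[
c_-=H_2(x_-)=-0.0076527\ldots,\qquad c_+=H_2(x_+)=0.0050082\ldots
\]

\begin{theorem}\label{thm:1}
For every $\lambda>0$,
\[
\frac{c_-}{\lambda^2}<\Me_{Z_\lambda}-\lambda-\frac13-\frac{\mathcal H(\{\lambda\})}{\lambda}<\frac{c_+}{\lambda^2}.
\]
Neither constant can be improved, even on a half-line $\lambda\ge\lambda_0$.
\end{theorem}

From now on $n=\lfloor\lambda\rfloor$ and $x=\{\lambda\}$. For $K\ge1$ let
\[
S_K=\sum_{k=0}^{K-1}\frac{H_k(x)}{\lambda^k},\qquad
\Phi_\lambda(s)=n+1+s+\frac{1-x}{\lambda}\,s_+,\qquad
M_K(\lambda)=\Phi_\lambda(S_K).
\]

\begin{theorem}\label{thm:2}
For every $\lambda>0$ and every integer $K\ge1$,
\begin{equation}\label{eq:all}
|\Me_{Z_\lambda}-M_K(\lambda)|\le\frac25\Big(1+\frac1\lambda\Big)\frac{K!}{(2\pi\lambda)^K}.
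\end{equation}
If $\lambda\ge1$ and $K=\lfloor2\pi\lambda\rfloor$, the error is at most $6\sqrt\lambda\,e^{-2\pi\lambda}$. The exponent $2\pi$ is optimal for this expansion: there is $c>0$ such that, for all integers $m,K\ge1$,
\begin{equation}\label{eq:low}
\sup_{m\le\lambda\le m+1}|\Me_{Z_\lambda}-M_K(\lambda)|\ge c\,m^{-2}e^{-2\pi m}.
\end{equation}
\end{theorem}

Both theorems come from an exact formula for the remainder. For integers $m\ge0$ and $k\ge1$ set
\begin{gather*}
y_m(\lambda)=\frac{1/2-\P(N_\lambda\le m)}{\P(N_\lambda=m)},\qquad y=y_n(\lambda),\qquad r_k=y-S_k,\\
p(\lambda)=\P(N_\lambda=n),\qquad w_k(\lambda)=p(\lambda)\lambda^{-k}.
\end{gather*}
Maxima and minima of polynomials are taken over $[0,1]$, and $\omega_k=\max H_k-\min H_k$. As in \cite{CT}, we follow the error to infinity, where the central limit theorem makes it vanish. We do this continuously in $\lambda$, and the $H_k$ play the role of the Bernoulli polynomials in the Euler--Maclaurin formula.

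\begin{proposition}\label{prop}
For every $\lambda>0$, $\Me_{Z_\lambda}=\Phi_\lambda(y)$. For $k\ge1$ the function $pr_k$ is continuous, its derivative off the integers is $H_k'(x)w_k$, and
\begin{equation}\label{eq:exact}
\lambda^kr_k=H_k(x)-\int_\lambda^\infty H_k(\{t\})\,\frac{-w_k'(t)}{w_k(\lambda)}\,\dd t .
\end{equation}
Consequently
\begin{equation}\label{eq:range}
H_k(x)-\max H_k\le\lambda^kr_k\le H_k(x)-\min H_k .
\end{equation}
\end{proposition}

\begin{proof}
The function $F_{Z_\lambda}$ equals $\P(N_\lambda\le j-1)$ at each integer $j$ and is affine in between. By \eqref{eq:choi}, $\Me_{N_\lambda}\in\{n,n+1\}$. Hence $\Me_{Z_\lambda}$ equals $n+1+y$ if $y\le0$, and $n+1+(n+1)y/\lambda$ if $y\ge0$. This is $\Phi_\lambda(y)$.

The function $p$ is continuous because $\P(N_j=j-1)=\P(N_j=j)$. Off the integers,
\[
p'=-xp/\lambda,\qquad (py)'=p,\qquad w_k'=-(k+x)w_{k+1}.
\]
At each positive integer both $py$ and $pH_0(x)$ jump by $-p$. So $pr_1$ is continuous, with derivative $xH_0(x)p/\lambda=H_1'(x)w_1$. It tends to $0$ at infinity by the central limit theorem.

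Now $pr_{k+1}=pr_k-H_k(x)w_k$ and $H_k(0)=H_k(1)$. By induction, $pr_{k+1}$ is continuous, tends to $0$, and has derivative $-H_k(x)w_k'=H_{k+1}'(x)w_{k+1}$. Integrating over $(\lambda,\infty)$ and using $\lambda^kr_k=H_k(x)+pr_{k+1}/w_k$ gives \eqref{eq:exact}. Since $w_k$ decreases to $0$, the weight in \eqref{eq:exact} is a probability density, and \eqref{eq:range} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
To clear denominators, put $Q_k=8505H_k$ and $q_\pm=8505c_\pm$. Let $D(\lambda)$ be $8505\lambda^2$ times the middle term in the theorem. For an integer $m\ge0$ and $\lambda=m+\xi>0$, let
\begin{equation}\label{eq:R}
R_m(\xi)=8505\,\lambda^2\big(y_m(\lambda)-H_0(\xi)-H_1(\xi)/\lambda\big).
\end{equation}
Note that $y_{n+1}=(n+1)y/\lambda-1$ and $H_1(x-1)=H_1(x)+(1-x)(x-2/3)$. There are three cases.
\begin{itemize}
\item If $x<2/3$, then $y\le0$ by \eqref{eq:choi}, and $D(\lambda)=R_n(x)$.
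\item If $x\ge2/3$ and $y\ge0$, then $\Me_{Z_\lambda}=n+2+y_{n+1}$ and $D(\lambda)=R_{n+1}(x-1)$.
\item If $x\ge2/3$ and $y<0$, then $x\le\log2<0.7$ by \eqref{eq:choi}. Here $\Me_{Z_\lambda}=n+1+y\ge n+2+y_{n+1}$ and $\mathcal H(x)\ge H_1(x)$, so $R_{n+1}(x-1)\le D(\lambda)\le R_n(x)$.
\end{itemize}
Lemma \ref{lem:R} gives $q_-<R_m(\xi)<q_+$ for $-1/3\le\xi\le0.7$, which proves the inequalities. Moreover $D(m+x_\pm)=R_m(x_\pm)$, because $x_+<2/3$ and $1+x_->\log 2$. By \eqref{eq:range} and \eqref{eq:shiftr} with $k=3$, this tends to $Q_2(x_\pm)=q_\pm$ as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
The slopes of $\Phi_\lambda$ lie in $[1,1+1/\lambda]$, so
\[
|r_K|\le|\Me_{Z_\lambda}-M_K(\lambda)|\le(1+1/\lambda)|r_K| .
\]
By \eqref{eq:range}, $|r_K|\le\omega_K\lambda^{-K}$, and Lemma \ref{lem:growth} gives \eqref{eq:all}.

If $\lambda\ge1$ and $2\pi\lambda=K+f$ with $0\le f<1$, then $K\ge6$. Stirling's inequality and $K\log(1+f/K)\ge f-1/(2K)$ give $K!/(2\pi\lambda)^K\le2\pi\sqrt\lambda\,e^{7/72}e^{-2\pi\lambda}$. Since $\frac45\cdot2\pi e^{7/72}<6$, the second claim follows.

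For \eqref{eq:low}, Lemma \ref{lem:poly} provides a subinterval of $[m,m+1]$ on which $H_K(\{\lambda\})$ moves monotonically from one extreme value to the other. Across it, $pr_K$ changes by at least $\omega_Kw_K(m+1)$ in absolute value. As $p$ decreases and $p(m+1)\ge p(m)/e$, we get $\sup|r_K|\ge\omega_K(m+1)^{-K}/(2e)$. This settles $K=1$. For $K\ge2$, use the lower bound in Lemma \ref{lem:growth} and $(K-2)!/a^{K-2}\ge e^{-a}$ with $a=2\pi(m+1)$.
\end{proof}

The map $\Phi_\lambda$ cannot be avoided by adding a term $\mathcal H_2(\{\lambda\})/\lambda^2+o(\lambda^{-2})$ to \eqref{eq:CT}. Indeed, the continuous functions $x\mapsto D(n+x)$ converge to $Q_2(x)$ for $x<2/3$ and to $Q_2(x-1)$ for $x>2/3$. Since $Q_2(2/3)=-16/3$ and $Q_2(-1/3)=-184/3$, the convergence is not uniform.

\medskip
We now turn to other counts. Let $X$ be integer-valued with $\E|X|^7<\infty$, characteristic function $\varphi$, cumulants $\kappa_j$ and variance $\sigma^2>0$. For $A\ge1$, write $X\in\mathcal C(A)$ if
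\begin{itemize}
\item[(a)] $|\varphi(t)|\le e^{-\sigma^2t^2/A}$ for $|t|\le\pi$;
\item[(b)] $\varphi(t)\ne0$ and $|(\log\varphi)^{(j)}(t)|\le A\sigma^2$ for $|t|\le1/A$ and $2\le j\le7$.
\end{itemize}
Every such $X$ of maximal span one lies in some $\mathcal C(A)$, and the conditions are unchanged when $\varphi$ is raised to a positive power. So one value of $A$ serves for all convolution powers of a given law. This covers i.i.d.\ sums, and compound Poisson and negative binomial families.

Let also $\mathcal B$ be the class of nonconstant sums $N-N'+\sum_iB_i$ of independent variables, where $N,N'$ are Poisson (possibly zero) and the $B_i$ are Bernoulli with summable means $p_i$. It contains all Poisson, Skellam, binomial and Poisson binomial laws. By \cite{HKPV}, it also contains the number of points in a compact set of a determinantal process with Hermitian, locally trace class kernel.

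Put $\gamma_j=\kappa_j/\sigma^2$, $m_X=\kappa_1+1/2-\gamma_3/6$, $u=\{m_X\}$ and
\[
\mathcal H_X=\frac{\gamma_5}{40}-\frac{\gamma_3\gamma_4}{12}+\frac{17\gamma_3^3}{324}-\frac{\gamma_3}{72}+\frac{u(1-u)(\gamma_3+1-2u)}6 .
\]
For $X=N_\lambda$ all $\gamma_j$ equal $1$ and $\mathcal H_X=\mathcal H(\{\lambda\})$.

\begin{theorem}\label{thm:3}
(i) For each $A$ there is $C_A$ such that every $X\in\mathcal C(A)$ satisfies
\[
\Big|\Me_{X+U}-m_X-\frac{\mathcal H_X}{\sigma^2}\Big|\le\frac{C_A}{\sigma^4}.
\]
(ii) On $\mathcal B$ this holds with an absolute constant $C$, and
\[
|\Me_{X+U}-m_X|\le\frac{C_*}{\sigma^2}+\frac C{\sigma^4},\qquad C_*=\max_{0\le b\le1}h(b)=0.03501\ldots,
\]
where $h(b)=(b^2+3)^{3/2}/324+2b/45-4b^3/81$. The constant $C_*$ is optimal, and it is approached by Skellam laws.
\end{theorem}

Part (i) uses Esseen's Fourier method \cite{E}. The first four terms of $\mathcal H_X$ are those of the Cornish--Fisher median with Sheppard's correction, in the spirit of \cite{KM}. We do not compute $C_A$ or $C$.

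\begin{proof}
(i) The $\gamma_j$ are bounded by $A$, and a median lies within one standard deviation of the mean. So the claim is trivial for bounded $\sigma$, and we take $\sigma$ large. The function $G=\sigma\sqrt{2\pi}\,(F_{X+U}-1/2)$ is affine between integers, and Lemma \ref{lem:fourier} gives its values at the integers $m_X+s$ with $|s|\le2$. Its slopes on $[m_X-1,m_X+1]$ are therefore $1+O(\sigma^{-2})$.

The value $G(m_X)$ is the average of the values at $s=-u$ and $s=1-u$, with weights $1-u$ and $u$. This average sends $s,s^2,s^3$ to $0$, $u(1-u)$ and $u(1-u)(1-2u)$. Hence $G(m_X)=-\mathcal H_X\sigma^{-2}+O(\sigma^{-4})$, and $G$ vanishes at $m_X+\mathcal H_X\sigma^{-2}+O(\sigma^{-4})$.

(ii) Since $|1-p+pe^{it}|^2=1-2p(1-p)(1-\cos t)$, every $X\in\mathcal B$ has $|\varphi(t)|\le e^{-\sigma^2(1-\cos t)}$. The second derivative of $\log(1-p+pe^{it})$ is $-p(1-p)e^{it}/(1-p+pe^{it})^2$, and $|1-p+pe^{it}|\ge\cos(t/2)$. So the derivatives of orders $2$ to $7$ are $O(p(1-p))$, uniformly for $|t|\le1$. The Poisson terms contribute at most $\E N+\E N'$. Thus $\mathcal B\subset\mathcal C(A)$ for an absolute $A$. The rest follows from (i) and Lemma \ref{lem:ext}.
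\end{proof}

These results have a direct statistical use. The estimator proposed in \cite{CT}, the jittered sample median minus $1/3$, converges to $\Me_{Z_\lambda}-1/3$. By Theorem \ref{thm:1}, its asymptotic bias is within $0.0077/\lambda^2$ of $\mathcal H(\{\lambda\})/\lambda$ for every $\lambda$. This includes the range $1\le\lambda\le10$ that \cite{CT} studied by simulation.

\section{Numerical results}\label{sec:num}

The table gives $\lambda^2(\Me_{Z_\lambda}-\lambda-1/3-\mathcal H(\{\lambda\})/\lambda)$, computed from the exact distribution function. The constants of Theorem \ref{thm:1} are nearly reached at $\lambda\approx3$.
\begin{center}
\begin{tabular}{lrrrr}
\hline
&$m=1$&$m=2$&$m=3$&$m\to\infty$\\ \hline
$\lambda=m+x_+$&$0.0045$&$0.0048$&$0.0049$&$0.0050$\\
$\lambda=m$&$-0.0038$&$-0.0035$&$-0.0034$&$-0.0028$\\
$\lambda=m+x_-$&$-0.0055$&$-0.0068$&$-0.0072$&$-0.0077$\\ \hline
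\end{tabular}
\end{center}
To illustrate Theorem \ref{thm:3}, let $X$ be binomial with parameters $10$ and $0.3$, so that $\sigma^2=2.1$. Then $m_X\approx3.4333$ and $m_X+\mathcal H_X/\sigma^2\approx3.4396$, while $\Me_{X+U}\approx3.4393$.

\begin{thebibliography}{99}
\bibitem{choi} K. P. Choi. On the medians of gamma distributions and an equation of Ramanujan. \emph{Proc. Amer. Math. Soc.} 121 (1994), 245--251.
\bibitem{CT} J.-F. Coeurjolly and J. Rousseau-Tr\'epanier. The median of a jittered Poisson distribution. \emph{Metrika} 83 (2020), 837--851. arXiv:1901.05367.
\bibitem{DO} M. A. Denakpo and F. Ouimet. Robust estimation for the difference parameter of the Skellam distribution. arXiv:2612.15151 (2026).
\bibitem{E} C.-G. Esseen. Fourier analysis of distribution functions. \emph{Acta Math.} 77 (1945), 1--125.
\bibitem{FGKP} P. Flajolet, P. J. Grabner, P. Kirschenhofer and H. Prodinger. On Ramanujan's $Q$-function. \emph{J. Comput. Appl. Math.} 58 (1995), 103--116.
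\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag. Determinantal processes and independence. \emph{Probab. Surv.} 3 (2006), 206--229.
\bibitem{KM} J. E. Kolassa and P. McCullagh. Edgeworth series for lattice distributions. \emph{Ann. Statist.} 18 (1990), 981--985.
\bibitem{N} G. Nemes. The resurgence properties of the incomplete gamma function I. arXiv:1408.0674 (2014).
\bibitem{OS} C. O'Sullivan. Ramanujan's approximation to the exponential function and generalizations. arXiv:2205.08504 (2022).
\bibitem{O} F. Ouimet. A refined continuity correction for the negative binomial distribution and asymptotics of the median. \emph{Metrika} 86 (2023). arXiv:2103.08846.
\end{thebibliography}

\appendix
\section{Technical lemmas}

\begin{lemma}\label{lem:poly}
Let $k\ge1$. As a function on the circle $[0,1]/(0\sim1)$, $H_k$ is strictly monotone on each of two complementary arcs and has exactly two zeros, at which it changes sign. As polynomials,
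\begin{equation}\label{eq:shift}
H_k(x-1)=H_k(x)+(1-x)H_{k-1}(x).
\end{equation}
For $k\ge2$,
\begin{equation}\label{eq:shiftr}
y_{n+1}(\lambda)-\sum_{j<k}\frac{H_j(x-1)}{\lambda^j}=r_k+\frac{1-x}\lambda\,r_{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
The first two claims are immediate for $k=1$. If $H_k$ has exactly two zeros and changes sign there, then $H_{k+1}$ is strictly monotone on the two arcs they bound. Its weighted mean vanishes, so it crosses zero once inside each arc.

If \eqref{eq:shift} holds for $k$, then both sides of \eqref{eq:shift} for $k+1$ have derivative $(k+x-1)H_k(x-1)$, and they agree at $x=1$. Finally, \eqref{eq:shiftr} follows from \eqref{eq:shift} and $y_{n+1}=y-1+(1-x)y/\lambda$.
\end{proof}

\begin{lemma}\label{lem:growth}
For $k\ge1$, $\omega_k\le\frac25\,k!\,(2\pi)^{-k}$. There is $c_0>0$ such that $\omega_k\ge c_0(k-2)!\,(2\pi)^{-k}$ for $k\ge2$.
\end{lemma}

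\begin{proof}
Norms are in $L^2(0,1)$. Write $H_k=\mu_k+f_k$ with $\mu_k=\int_0^1H_k$. By \eqref{eq:Hk}, $(k+\frac12)\mu_k=-\int_0^1(x-\frac12)f_k$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:norm}
\|H_k\|^2\le\Big(1+\frac1{12k(k+1)}\Big)\|f_k\|^2 .
\end{equation}
Wirtinger's inequality gives $\|f_k\|\le\|H_k'\|/(2\pi)$. Also $\|H_{k+1}'\|\le(k+1)\|H_k\|$ and $\|H_1'\|^2=2/135$. Iterating,
\[
\|H_k'\|\le e^{1/24}\sqrt{2/135}\;k!\,(2\pi)^{1-k}.
\]
By periodicity $\omega_k\le\frac12\|H_k'\|$. The upper bound follows since $\pi e^{1/24}\sqrt{2/135}<2/5$.

Let $\alpha_k$ be the norm of the part of $f_k$ with Fourier frequencies $\pm1$, and $\beta_k$ the norm of the rest. If $\beta_k\le\alpha_k$, then $\|(x-\frac12)H_k\|\le\frac34\alpha_k$ by \eqref{eq:norm}. Taking Fourier coefficients in $f_{k+1}'=(k+\frac12)H_k+(x-\frac12)H_k$ then gives
\[
2\pi\alpha_{k+1}\ge(k-\tfrac14)\alpha_k,\qquad4\pi\beta_{k+1}\le(k+\tfrac12)\beta_k+\tfrac34\alpha_k .
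\]
For $j\neq0$, the $j$th Fourier coefficient of $H_1$ has squared modulus $\frac19\big((2\pi j)^{-4}+36(2\pi j)^{-6}\big)$. Hence $\beta_1^2\le\alpha_1^2\sum_{j\ge2}j^{-4}\le\alpha_1^2/4$. The two inequalities now give $\beta_2\le\alpha_2$, and then $\beta_k\le\alpha_k$ for all $k$ by induction. Therefore $\omega_k\ge\alpha_k\ge\alpha_1\prod_{j=1}^{k-1}\frac{j-1/4}{2\pi}$, which implies the lower bound.
\end{proof}

\begin{lemma}\label{lem:num}
We have $42.59<q_+<42.6$, $-65.1<q_-<-65$, and
\begin{gather*}
Q_3(x_+)<-0.5,\qquad Q_4(x_+)<-9.8,\qquad Q_5(x_+)-\min Q_5<8,\\
Q_3(x_-)>8.5,\qquad Q_4(x_-)>10,\qquad\max Q_3<20,\qquad\max Q_4<11 .
\end{gather*}
\end{lemma}

\begin{proof}
From \eqref{eq:Hk}, $Q_5'=(4+x)Q_4$ and
\begin{align*}
Q_2&=567x^5-945x^3+126x^2+252x-24,\\
Q_3&=81x^7+189x^6-189x^5-441x^4+168x^3+240x^2-48x-16,\\
Q_4&=9x^9+54x^8+54x^7-168x^6-231x^5+186x^4\\
&\qquad+224x^3-80x^2-48x+\tfrac{8992}{1485}.
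\end{align*}
All values below are rounded. At $x_+$, the polynomials $Q_2$, $Q_3$, $Q_4$ and $Q_5-Q_5(0)$ equal $42.595$, $-0.59$, $-9.813$ and $-5.59$. At $x_-$, the first three equal $-65.087$, $8.59$ and $10.14$.

By Lemma \ref{lem:poly}, the global extrema of $Q_{k+1}$ occur at the two sign changes of $Q_k$. The ones we need are located as follows.
\begin{center}
\begin{tabular}{cccl}
\hline
$k$&interval&$Q_k$ at its ends&nearby value of $Q_{k+1}$\\ \hline
$2$&$[0.64,0.65]$&$2.04,\ -0.70$&$Q_3(0.64)=17.89$\\
$3$&$[0.87,0.88]$&$0.19,\ -1.23$&$Q_4(0.87)=10.49$\\
$4$&$[0.63,0.64]$&$-0.45,\ 0.20$&$Q_5(0.64)-Q_5(0)=-13.03$\\ \hline
\end{tabular}
\end{center}
The other zeros of $Q_2$ and $Q_3$ lie in $(0,0.2)$ and $(x_+,0.6)$ respectively. So on each listed interval $Q_{k-1}$ does not vanish, and $Q_k$ is monotone. Hence $Q_{k+1}$ varies there by less than $0.1$, and the claims follow.
\end{proof}

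\begin{lemma}\label{lem:R}
If $m\ge0$, $-1/3\le\xi\le0.7$ and $m+\xi>0$, then $q_-<R_m(\xi)<q_+$.
\end{lemma}

\begin{proof}
Write $R=R_m$ and $\rho=R-Q_2$. From $y_m'=1+\xi y_m/\lambda$ and \eqref{eq:R},
\begin{equation}\label{eq:ode}
R'(\xi)=Q_2'(\xi)+\frac{2+\xi}{m+\xi}R(\xi).
\end{equation}
On $[-1/3,0.7]$, $Q_2$ decreases until $x_-$, increases until $x_+$, and then decreases. For $0.2\le\xi\le0.7$ and any $m$, \eqref{eq:range} gives
\[
R(\xi)\ge\min\big(Q_2(0.2),Q_2(0.7)\big)-q_+>-15-42.6>q_- .
\]
So the lower bound remains to be proved only for $\xi\le0.2$. In Steps 1--3, $m\ge1$.

\smallskip
\emph{Step 1: values at $x_\pm$.} Put $\lambda_\pm=m+x_\pm$. By \eqref{eq:range} with $k=5$, Lemma \ref{lem:num} and $\lambda_+>1.378$,
\begin{equation}\label{eq:a+}
\lambda_+^2\rho(x_+)\le\lambda_+Q_3(x_+)+Q_4(x_+)+8/\lambda_+<-4.6 .
\end{equation}
At $\lambda_-$, use \eqref{eq:shiftr} with $k=4$, bound $r_4$ and $r_3$ by \eqref{eq:range}, and apply \eqref{eq:shift}. This gives
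\[
\lambda_-^2\rho(x_-)\ge\lambda_-Q_3(x_-)+Q_4(x_-)-\max Q_4-|x_-|\max Q_3>8.5\lambda_--6.4 .
\]
Hence, for $m\ge2$,
\begin{equation}\label{eq:a-}
\lambda_-^2\rho(x_-)>8 .
\end{equation}
For $m=1$ we have $R(x_-)=8505\lambda_-(e^{\lambda_-}/2-1+2\lambda_-/3-\lambda_-^2)>-48$ and $\lambda_-^2>0.54$. So \eqref{eq:a-} holds in that case too.

\smallskip
\emph{Step 2: upper bound.} Suppose $R(\xi)\ge q_+$ for some $\xi\le x_+$. For $\xi\le s\le x_+$ we have $Q_2(s)-Q_2(\xi)\ge q_--Q_2(-1/3)>-4$. By \eqref{eq:ode}, $\rho$ increases as long as $R>0$. Hence $R>q_+-4$ on $[\xi,x_+]$ and $\rho(x_+)\ge\rho(\xi)\ge0$. This contradicts \eqref{eq:a+}.

If the upper bound fails, there is therefore a first point $\xi\in(x_+,0.7]$ with $R(\xi)=q_+$. There $R'\ge0$, so $Q_2'(\xi)\ge-2q_+>-86$. On $[0.45,0.7]$, $Q_2'$ is convex and below $-92$ at both ends. Thus $\xi<0.45$. On $[x_+,0.45]$, $Q_2''$ is convex and below $-1260$ at both ends. On $[x_+,\xi]$ we have $\rho'\le2.45\,q_+/\lambda_+<105/\lambda_+$. With $d=\xi-x_+$ we reach the contradiction
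\[
0=R(\xi)-q_+\le-630d^2+\frac{105d}{\lambda_+}+\rho(x_+)\le\frac{105^2/2520-4.6}{\lambda_+^2}<0 .
\]

\emph{Step 3: lower bound.} If $R(\xi)\le q_-$ for some $\xi\le x_-$, then $R$ decreases on $[\xi,x_-]$ by \eqref{eq:ode}. So $\rho(x_-)\le0$, which contradicts \eqref{eq:a-}.

If the lower bound fails, there is therefore a first point $\xi\in(x_-,0.2]$ with $R(\xi)=q_-$. There $Q_2'(\xi)\le|q_-|(2+\xi)/(1+\xi)$, which is below $142$ when $\xi\ge-0.15$. On $[-0.15,0.2]$, $Q_2'$ is concave and above $151$ at both ends. Thus $\xi<-0.15$. On $[x_-,\xi]$ we have $Q_2''\ge Q_2''(-0.15)>1060$ and $\rho'\ge1.85\,q_-/\lambda_->-121/\lambda_-$. With $d=\xi-x_-$ we reach the contradiction
\[
0=R(\xi)-q_-\ge530d^2-\frac{121d}{\lambda_-}+\rho(x_-)\ge\frac{8-121^2/2120}{\lambda_-^2}>0 .
\]

\emph{Step 4: $m=0$.} Here $R(\xi)=8505\,\xi g(\xi)$ with $g(\xi)=\xi(e^\xi/2-\xi-1/3)-H_1(\xi)$. For $\xi\le0.2$ we have $g\ge-4/135$, so $R\ge-50.4>q_-$.

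For $0<\xi\le0.7$, the bound $\sum_{j\ge3}\xi^j/j!\le5\xi^3/24$ gives
\[
g(\xi)\le\frac{13}{1080}-\frac{(\xi-1/2)^2}6-\frac{\xi^3(1-5\xi/4)}{12}.
\]
If $\xi\le0.4$, then $\xi g(\xi)\le0.4\cdot13/1080<0.005$. On $[0.4,0.7]$ we have $\xi^3(1-5\xi/4)\ge0.032$. So, with $d=(\xi-1/2)_+$,
\[
\xi g(\xi)\le0.0047+0.0094\,d-d^2/12\le0.0047+3(0.0094)^2<0.005 .
\]
Since $c_+>0.005$, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:fourier}
Let $X\in\mathcal C(A)$ and let $k=m_X+s$ be an integer with $|s|\le2$. For large $\sigma$,
\[
\sigma\sqrt{2\pi}\Big(F_{X+U}(k)-\frac12\Big)=s+\frac1{\sigma^2}\Big(a_0+a_1s-\frac{\gamma_3s^2+s^3}6\Big)+O(\sigma^{-4}),
\]
with constants depending only on $A$. Here
\[
a_0=-\frac{\gamma_5}{40}+\frac{\gamma_3\gamma_4}{12}-\frac{17\gamma_3^3}{324}+\frac{\gamma_3}{72},\qquad a_1=\frac{\gamma_4}8+\frac1{24}-\frac{5\gamma_3^2}{36}.
\]
\end{lemma}

\begin{proof}
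For $j\in\mathbb Z+\frac12$, integrating the Dirichlet kernel gives $\int_0^\pi\frac{\sin jt}{2\sin(t/2)}\dd t=\frac\pi2\operatorname{sgn}j$. Hence
\[
F_{X+U}(k)-\frac12=\frac1\pi\int_0^\pi\frac{\operatorname{Im}\big(e^{i(k-1/2)t}\,\overline{\varphi(t)}\big)}{2\sin(t/2)}\,\dd t .
\]
By (a), the range $t>\sigma^{-3/4}$ contributes $O(\sigma^{-5})$. On the remaining range put $t=v/\sigma$ and $b=s+\gamma_3(v^2-1)/6$. The numerator is $|\varphi|\sin\vartheta$, where $\vartheta=(k-\frac12)t-\arg\varphi(t)$. Since $\log|\varphi|$ is even and $\arg\varphi$ is odd, (b) gives
\[
\log|\varphi|=-\frac{v^2}2+\frac{\gamma_4v^4}{24\sigma^2}+O\Big(\frac{v^6}{\sigma^4}\Big),\qquad
\vartheta=\frac{vb}\sigma-\frac{\gamma_5v^5}{120\sigma^3}+O\Big(\frac{v^7}{\sigma^5}\Big).
\]
Also $t/(2\sin(t/2))=1+t^2/24+O(t^4)$. As $v\le\sigma^{1/4}$, the integrand with respect to $v$ is
\[
\frac{e^{-v^2/2}}\sigma\Big[b+\frac1{\sigma^2}\Big(\frac{b(\gamma_4v^4+v^2)}{24}-\frac{\gamma_5v^4}{120}-\frac{v^2b^3}6\Big)+O\Big(\frac{1+v^{14}}{\sigma^4}\Big)\Big].
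\]
Extending the integral to all $v>0$ costs $O(\sigma^{-5})$. For a standard normal $V$ we have $\E V^4=3$, $\E V^4(V^2-1)=12$, and $\E V^2(V^2-1)^j=1,2,10,68$ for $j=0,1,2,3$. Substituting these moments gives the result.
\end{proof}

\begin{lemma}\label{lem:ext}
For $X\in\mathcal B$, $|\mathcal H_X|\le C_*$. Equality holds for some Skellam laws of arbitrarily large variance.
\end{lemma}

\begin{proof}
Consider the probability measure on $[-1,1]$
\[
\nu=\sigma^{-2}\Big(\E N\,\delta_1+\E N'\,\delta_{-1}+\sum_ip_i(1-p_i)\,\delta_{1-2p_i}\Big).
\]
By additivity of cumulants, $\gamma_3,\gamma_4,\gamma_5$ are the $\nu$-integrals of $r$, $(3r^2-1)/2$ and $3r^3-2r$. With $a=\gamma_3$ and $J=\int(r^3-\frac53ar^2)\,\dd\nu$,
\[
\mathcal H_X=\frac{3J}{40}+\frac{17a^3}{324}-\frac a{45}+\frac{u(1-u)(a+1-2u)}6 .
\]
This expression changes sign under $(r,u)\mapsto(-r,1-u)$. It therefore suffices to bound it above for all $\nu$ and all $u\in[0,1]$. The maximum of the last term over $u$ is $\big((a^2+3)^{3/2}+9a-a^3\big)/324$, attained at a point of $[0,1/3]$.

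If $a\le-3/5$, then $\int(1-r^2)(r-5a/3)\,\dd\nu\ge0$. So $J\le-2a/3$, and $\mathcal H_X\le h(-a)\le C_*$.

If $a\ge-3/5$, we use $\int(1-r)(r-5a/6+1/2)^2\,\dd\nu\ge0$. It gives $J\le-\frac23a^3+(1-a)(a+3)^2/36$, so
\[
\mathcal H_X\le f(a):=\frac{(a^2+3)^{3/2}}{324}+\frac3{160}-\frac a{1440}-\frac{a^2}{96}-\frac{7a^3}{2592}.
\]
We have $4320f'(-b)=b\,(90-40\sqrt{b^2+3})-3-35b^2$. This is clearly negative for $-1\le b\le0$. For $0\le b\le0.2$ it is at most $21b-3-35b^2<0$. For $b\ge0.2$ it is at most $20.3b-3-35b^2<0$. Hence $f(a)\le f(-3/5)=h(3/5)\le C_*$.

Finally, $h$ attains its maximum at $b_*=0.608\ldots$ For Skellam laws with $a=-b_*$, the measure $\nu$ is carried by $\{-1,1\}$ and $J=-2a/3$. Since $m_X=a\sigma^2+1/2-a/6$, the maximizing value of $u$ occurs for arbitrarily large $\sigma$. For those laws $\mathcal H_X=h(b_*)=C_*$.
\end{proof}

\end{document}
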